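# NONSTATIONARY CLUSTER POINTS OF THE $S\ell_1QP$ METHOD AND THE LIMITS OF PENALTY UPDATING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke's robust trust region method needs no constraint qualification, but when its penalty parameter diverges, stationarity is guaranteed only along a subsequence. We show that for the $S\ell_1QP$ form of the method a better penalty update cannot close this gap. Given the initial radius and the acceptance threshold, we construct a $C^\infty$ problem in two variables on which the method, with exact Hessians and globally solved subproblems, has a nonstationary cluster point for *every* sequence of positive penalty parameters. A second construction lets the method choose its matrices too. It defeats, with probability arbitrarily close to one, every rule that selects nondecreasing penalty parameters and matrices within a prescribed norm bound from information at the points it visits. Conversely, under standard hypotheses and with nondecreasing parameters $\alpha_k\to\infty$, the distance traveled near a nonstationary point in the first $k$ iterations is $O(\log\alpha_k)$. Burke's update attains this order. Finally, his conjecture on the local convergence of the SQP form of the method is shown to be false as stated.

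**Key words.** trust regions, exact penalty functions, penalty parameter updates, counterexamples

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

This paper concerns the nonlinear program

$$\mathcal P:\quad \text{minimize } f(x)\quad\text{subject to } x\in X,\ \ g(x)\in C,$$

in which $X\subset\mathbb R^n$ and $C\subset\mathbb R^m$ are nonempty, closed, and convex, and $f$ and $g$ are continuously differentiable. Associated with it are the constraint violation and the exact penalty function,

$$\varphi(x):=\operatorname{dist}(g(x)|C),\qquad P_\alpha(x):=f(x)+\alpha\varphi(x).$$

In [3], Burke combines trust region steps for $P_\alpha$ with an update of $\alpha$ based on the multipliers of a linear subproblem. He assumes neither feasibility nor regularity, and calls a point *stationary* if it is a Kuhn–Tucker point, a Fritz John point, or a nonfeasible stationary point of $\varphi$. His convergence result [3, Cor. 5.4] has two cases. If the parameters $\alpha_k$ stay bounded, every cluster point is stationary. If they diverge, stationarity is obtained only along the iterations at which they increase.

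It is natural to blame the weaker second conclusion on the update, since the multipliers of a linear program can be needlessly large. We show that for Fletcher's $S\ell_1QP$ method [11], the main application in [3], no other update removes it. The results are as follows.

1. With exact Hessians and globally solved subproblems, a single $C^\infty$ problem produces a nonstationary cluster point for every positive sequence $\{\alpha_k\}$ (Theorem 4.1). The sequence need not be monotone, and it may be chosen with full knowledge of the problem.
2. Suppose the method also chooses its matrices, subject to a prescribed norm bound. If $\{\alpha_k\}$ is nondecreasing and the choices use only information at the points visited, there is again a $C^\infty$ problem with a nonstationary cluster point, and now no cluster point is a Kuhn–Tucker point (Theorem 5.2). For randomized rules this holds with probability as close to one as desired.
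3. If $\alpha_k\uparrow\infty$, the matrices are bounded, $f$ is bounded below, and the steps give Cauchy decrease, then the distance traveled near a nonstationary point is $O(\log\alpha_k)$ (Theorem 3.2). This order is attained by the method of [3] (Proposition 6.2).

The examples depend on the constants with which the method is initialized. They are not analytic, and we make no claim about analytic data.

Earlier work falls into three groups. The first consists of other penalty updates for trust region methods, including those of Yuan [15]; Byrd, Gould, Nocedal, and Waltz [5]; Byrd, Nocedal, and Waltz [6]; and Cartis, Gould, and Toint [8]. Theorem 4.1 applies to any of these updates when it is paired with the steps considered there.

The second group obtains conclusions about all cluster points from a constraint qualification. Bolte and Pauwels [2] prove convergence of a regularized $S\ell_1QP$ method for qualified semialgebraic problems. Facchinei, Kungurtsev, Lampariello, and Scutari [10] show that bounded runs of a penalty-free method have one stationary cluster point, and they invoke a qualification to treat the others. Our examples do not cover methods whose matrices, in the present scaling, grow with the penalty parameter, as in [2] and [4].

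The third group consists of counterexamples. Chamberlain [9] exhibits cycling in an SQP method whose weights may decrease. Wächter and Biegler [13] defeat a class of interior point methods with one problem. Birgin and Martínez [1] show that a particular augmented Lagrangian method can lose B-stationarity when its penalty parameters diverge. We know of no earlier example that applies to all penalty updates.

Three of our tools are borrowed. Prescribing the iterates and interpolating the data follows Cartis, Gould, and Toint [7]. Hiding a random feature from an algorithm is standard in complexity theory [12]. The shifted and scaled penalty function of §3 is used, for example, in [4].

Section 2 describes the class of methods, and §3 proves the logarithmic bound. The two examples occupy §§4 and 5. In §6 we specialize to Burke's $S\ell_1QP$ method, and in §7 we treat his conjecture on the SQP method.

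Our notation mostly follows [3]. The unit ball of a given norm is $\mathbb B$, the dual norm is $\|\cdot\|_0$, and $N(x|X)$ is the normal cone to $X$ at $x$. We write $t_+:=\max\{t,0\}$ and denote the violation of the constraints linearized at $x$ by

$$\varphi_x(z):=\operatorname{dist}(g(x)+g'(x)(z-x)|C).$$

Two $C^\infty$ functions $\sigma,\psi:\mathbb R\to[0,1]$ are fixed throughout. The function $\sigma$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. The function $\psi$ equals $1$ on $[-\frac18,\frac18]$ and has support in $(-\frac14,\frac14)$.

## 2. The model algorithm

The following scheme leaves the penalty parameters and the matrices unspecified.

*Initialization.* Fix $0<\beta_0\le\beta<1$, $0<\delta_0\le\bar\delta$, $\alpha_{-1}>0$, and $x_0\in X$. For $k=0,1,\dots$, proceed as follows.

*Step 1.* Select $\alpha_k>0$ and a symmetric matrix $H_k$.

*Step 2.* Select a stationary point $s_k$ of the subproblem

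$$\begin{aligned}&\text{minimize } q_k(s):=f(x_k)+f'(x_k)s+\tfrac12s^TH_ks+\alpha_k\varphi_{x_k}(x_k+s)\\&\text{subject to } s\in(X-x_k)\cap\delta_k\mathbb B\end{aligned}\tag{2.1}$$

such that either $s_k=0$ or $\mathrm{pred}_k:=q_k(0)-q_k(s_k)>0$. If $s_k=0$, begin the next iteration with the same point and radius.

*Step 3.* Put $r_k:=[P_{\alpha_k}(x_k)-P_{\alpha_k}(x_k+s_k)]/\mathrm{pred}_k$. If $r_k\ge\beta$, put $x_{k+1}:=x_k+s_k$ and select $\delta_{k+1}\in[\delta_k,\bar\delta]$.

*Step 4.* If $r_k<\beta$, select $\delta_{k+1}\in(0,\bar\delta]$. Let $x_{k+1}$ be either $x_k$ or a point of $X\cap(x_k+\delta_k\mathbb B)$ that reduces $P_{\alpha_k}$ by at least $\beta_0\,\mathrm{pred}_k$.

A run is *monotone* if $\alpha_{-1}\le\alpha_0\le\alpha_1\le\cdots$.

*Remarks.* (1) The null steps in Step 2 allow a method to reach a stationary point of $P_\alpha$ before it changes $\alpha$. Step 4 accommodates second-order corrections.

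(2) Stationarity of $s_k$ means that the trial point $x_k+s_k$ solves the convex program

$$\min\{\langle d,z\rangle+\alpha_k\varphi_{x_k}(z): z\in X\cap(x_k+\delta_k\mathbb B)\},\qquad d:=\nabla f(x_k)+H_ks_k.\tag{2.2}$$

(3) Let $\tau,\lambda,\mu>0$. Under the change of variable $x/\tau$, a run on the problem with data $\tau X$, $\mu C$, $\lambda f(\cdot/\tau)$, $\mu g(\cdot/\tau)$ becomes a run on $\mathcal P$ with the same ratios $r_k$ and with parameters

$$\delta_k/\tau,\qquad \tau^2H_k/\lambda,\qquad \mu\alpha_k/\lambda.$$

In constructing examples we may therefore assume that $\delta_0\ge\operatorname{diam}X$, that a prescribed bound on $\|H_k\|_2$ is as small as we wish, and that $\alpha_{-1}$ is as large as we wish.

## 3. Stationarity and a logarithmic bound

We recall the notions of [3, §3]. Let $x\in X$.

- It is a *Kuhn–Tucker point* if $\varphi(x)=0$ and $-\nabla f(x)-g'(x)^Ty\in N(x|X)$ for some $y\in N(g(x)|C)$.
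- It is a *Fritz John point* if $\varphi(x)=0$ and $-g'(x)^Ty\in N(x|X)$ for some nonzero $y\in N(g(x)|C)$.
- It is a *nonfeasible stationary point* if $\varphi(x)>0$ and $\varphi_x(z)\ge\varphi(x)$ for all $z\in X$.

A point of $X$ that is of none of these types is *nonstationary*. The decrease available in the linear model of $P_\alpha$ is

$$\Psi_\alpha(x):=\max\{-f'(x)s+\alpha[\varphi(x)-\varphi_x(x+s)]: s\in(X-x)\cap\mathbb B\}.$$

**Lemma 3.1.** *If $\bar x$ is nonstationary, there are a bounded neighborhood $U$ of $\bar x$ and constants $c,\bar\alpha>0$ such that*

$$\Psi_\alpha(x)\ge c\,(1+\alpha\varphi(x))\qquad\text{for all } x\in U\cap X,\ \alpha\ge\bar\alpha.$$

*Proof.* By convexity, if $z\in X$ and $R\ge\max\{1,\|z-x\|\}$, then

$$R\,\Psi_\alpha(x)\ge-f'(x)(z-x)+\alpha[\varphi(x)-\varphi_x(z)].\tag{3.1}$$

If $\varphi(\bar x)>0$, choose $z\in X$ with $\varphi_{\bar x}(z)<\varphi(\bar x)$. Near $\bar x$ the bracket in (3.1) is bounded below by a positive constant, while $f'$ and $\varphi$ are bounded. The assertion follows for large $\alpha$.

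Now suppose that $\varphi(\bar x)=0$. For $a>0$ let $z_a(x)$ minimize

$$f'(x)(z-x)+\tfrac12\|z-x\|_2^2+a\varphi_x(z)$$

over $z\in X$. By strong convexity $z_a$ is well defined and continuous. We claim that, for some $a$, one has $\varphi_x(z_a(x))=0$ for all $x\in X$ near $\bar x$.

If not, there are points $x^i\to\bar x$ in $X$ with $i\varphi(x^i)\le1$ such that $z^i:=z_i(x^i)$ satisfies $\varphi_{x^i}(z^i)>0$. Comparison with $z=x^i$ shows that $\{z^i\}$ is bounded and that $\varphi_{x^i}(z^i)\to0$. By optimality there are subgradients $y^i$ of $\operatorname{dist}(\cdot|C)$ at $g(x^i)+g'(x^i)(z^i-x^i)$, necessarily with $\|y^i\|_0=1$, such that

$$-g'(x^i)^Ty^i-[\nabla f(x^i)+z^i-x^i]/i\in N(z^i|X).$$

Along a subsequence, $z^i\to\bar x+s$ and $y^i\to y\ne0$, with

$$y\in N(g(\bar x)+g'(\bar x)s|C),\qquad w:=-g'(\bar x)^Ty\in N(\bar x+s|X).$$

Since $g(\bar x)\in C$ and $\bar x\in X$, both $\langle y,g'(\bar x)s\rangle$ and $\langle w,s\rangle$ are nonnegative. Their sum is zero, so both vanish. Hence $y\in N(g(\bar x)|C)$ and $w\in N(\bar x|X)$, which makes $\bar x$ a Fritz John point. This contradiction proves the claim.

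Fix such an $a$. As $\bar x$ is not a Kuhn–Tucker point, $z_a(\bar x)\ne\bar x$, and so $f'(\bar x)(z_a(\bar x)-\bar x)<0$. It remains to apply (3.1) with $z=z_a(x)$ for $x$ near $\bar x$. □

We use the familiar Cauchy decrease condition (cf. [14]): for some $\kappa>0$ and all $k$,

$$\mathrm{pred}_k\ge\kappa\,\Psi_{\alpha_k}(x_k)\min\{\delta_k,\Psi_{\alpha_k}(x_k),1\}.\tag{3.2}$$

Global solutions of (2.1) satisfy it when $\{H_k\}$ is bounded. To see this, let $K_0\ge1$ bound $|s^TH_ks|$ on $\mathbb B$, and multiply a maximizer in the definition of $\Psi_{\alpha_k}(x_k)$ by $\min\{\delta_k,\Psi_{\alpha_k}(x_k)/K_0,1\}$.

**Theorem 3.2.** *Consider a monotone run in which $\alpha_k\to\infty$, $\{H_k\}$ is bounded, $\{f(x_k)\}$ is bounded below, and (3.2) holds. For every nonstationary point $\bar x$ there are a neighborhood $U$ and a constant $K$ such that, for all $k$,*

$$\sum_{i<k,\ x_i\in U}\|x_{i+1}-x_i\|\le K\log(2+\alpha_k).\tag{3.3}$$

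*Proof.* Put $f_*:=\inf_kf(x_k)$ and

$$W_k:=\varphi(x_k)+[f(x_k)-f_*+1]/\alpha_k\ \ge\ 1/\alpha_k.$$

Since the run is monotone, $W_{i+1}\le W_i$ for all $i$, and

$$W_{i+1}\le W_i-\beta_0\,\mathrm{pred}_i/\alpha_i\qquad\text{whenever } x_{i+1}\ne x_i.$$

Take $U,c,\bar\alpha$ from Lemma 3.1, and let $x_i\in U$ and $\alpha_i\ge\bar\alpha$. Because $\|x_{i+1}-x_i\|\le\delta_i\le\bar\delta$, the lemma and (3.2) give

$$\mathrm{pred}_i\ge c_1(1+\alpha_i\varphi(x_i))\|x_{i+1}-x_i\|.$$

Because $f$ is bounded on $U\cap X$, we also have $1+\alpha_i\varphi(x_i)\ge c_2\alpha_iW_i$. Here $c_1,c_2>0$ do not depend on $i$. With $c_3:=\beta_0c_1c_2$ it follows that

$$W_{i+1}\le W_i\exp(-c_3\|x_{i+1}-x_i\|).$$

These indices therefore contribute at most $c_3^{-1}\log(W_0/W_k)\le c_3^{-1}\log(W_0\alpha_k)$ to the sum in (3.3). Only finitely many indices have $\alpha_i<\bar\alpha$. □

The bound (3.3) still permits infinitely many visits to a nonstationary point. The next two sections show how such visits can be forced.

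## 4. An example for exact Hessians

The idea is to leave the penalty parameter only one decision. At every second point of a prescribed sequence, it determines whether the method stays or advances. Staying forever means stopping at a nonstationary point, and advancing leads back toward another one.

**Theorem 4.1.** *Let $\beta$, $\delta_0$, and a norm on $\mathbb R^2$ be given. There are a problem $\mathcal P$ with $n=2$, $m=1$, $C=\{0\}$, a rectangle $X$, and $C^\infty$ data, and a nonempty open set of starting points, with the following property. Suppose that each $s_k$ solves (2.1) globally and that*

$$H_k=\nabla^2f(x_k)+y_k\nabla^2g(x_k)$$

*with arbitrary $y_k\in\mathbb R$. Then, for every sequence of positive numbers $\alpha_k$, one of the following occurs:*

(1) *$\{x_k\}$ is eventually constant at a nonfeasible point that is nonstationary;*

(2) *$\{x_k\}$ has a feasible cluster point at which the active constraint gradients are linearly independent and the Kuhn–Tucker conditions fail.*

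*In either case $\{x_k\}$ has a nonstationary cluster point.*

*Proof.* Write $x=(u,v)$ and let $X:=[0,1]\times[-1,1]$. By Remark (3) of §2 we may assume that $\delta_0\ge\operatorname{diam}X$. Define

$$t_1:=(1-\beta)/4,\qquad t_{i+1}:=e^{-1/t_i},\qquad \psi_i(v):=\psi(v/t_i-1).$$

Then $t_{i+1}\le t_i^2\le t_1t_i\le t_i/4$, so the $\psi_i$ have disjoint supports. Set

$$\begin{aligned}f(u,v)&:=2u-\tfrac12u^2+\sum_{i\text{ odd}}t_{i+1}\psi_i(v)\,[v-(1-u)t_i-ut_{i+1}]^2,\\ g(u,v)&:=\sigma(u)\Big[v-\sum_{i\text{ even}}t_{i+1}\psi_i(v)\Big]+(1-\sigma(u))(2-u)\sum_{i\text{ odd}}t_{i+1}\psi_i(v).\end{aligned}$$

On bounded sets, the derivatives of order $p$ of the $i$th terms are $O(t_i^{-p}e^{-1/t_i})$. Hence $f$ and $g$ are $C^\infty$, and the sums vanish with all their derivatives on the line $v=0$.

Let $z_i:=(0,t_i)$ for odd $i$ and $z_i:=(1,t_i)$ for even $i$. For even $i$ also let

$$V_i:=\{(u,v):\tfrac34<u\le1,\ |v-t_i|<t_i/8\},$$

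which contains $z_i$. Take $x_0$ in the interior of $V_2$. We show that every nonzero step has $r_k\ge\beta$. By induction the radius then never decreases, and the trial point ranges over all of $X$.

Suppose first that $i$ is even and $x_k\in V_i$. Near $x_k$ we have $f=2u-\frac12u^2$ and $g=v-t_{i+1}$. Thus $y_k$ has no effect, and as a function of the trial point the model is

$$2u-\tfrac12u^2+\alpha_k|v-t_{i+1}|.$$

Its unique minimizer on $X$ is $z_{i+1}$, with value $0$. Moreover, $\mathrm{pred}_k\ge\alpha_kt_i/2$ and $P_{\alpha_k}(z_{i+1})=2\alpha_kt_{i+2}$. Therefore

$$1-r_k\le4t_{i+2}/t_i\le4t_1=1-\beta,$$

and $x_{k+1}=z_{i+1}$.

Suppose next that $i$ is odd and $x_k=z_i$. Again $f$ is quadratic and $g$ is affine near $x_k$, and the model is

$$2u-\tfrac12u^2+t_{i+1}[v-(1-u)t_i-ut_{i+1}]^2+\alpha_kt_{i+1}(2-u).$$

Minimization in $v$ annihilates the square and leaves a strictly concave function of $u$. Every minimizer is therefore $z_i$ or $z_{i+1}$. In the first case the step is null. In the second, the model value is $\frac32+\alpha_kt_{i+1}$, while

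$$P_{\alpha_k}(z_{i+1})=\tfrac32+\alpha_k(t_{i+1}-t_{i+2}).$$

Thus $r_k\ge1$ and $x_{k+1}=z_{i+1}$.

It follows that the run either remains forever at some $z_i$ with $i$ odd, or visits every $z_i$ with $i\ge3$. For odd $i$ we have $g(z_i)=2t_{i+1}>0$ and $\nabla g(z_i)=(-t_{i+1},0)$, so increasing $u$ reduces the linearized violation. This gives (1).

Otherwise $(1,0)$ is a cluster point. There $g=0$, $\nabla g=(0,1)$, and $\nabla f=(1,0)$, and the only active bound is $u\le1$. The two active gradients are independent, and the multiplier of the bound would have to be $-1$. This gives (2). □

## 5. An example for bounded matrices

The last proof depends on the concavity of the model. With a positive definite $H_k$, a method can tune $\alpha_k$ so as to take only part of a step, and with off-diagonal entries it can turn the step aside. The next construction withstands both maneuvers.

A rule for making the selections in §2 is called *local* if each selection is a measurable function of a random seed and of the values and derivatives, of any order, of $f$ and $g$ at $x_0$ and at the trial points already evaluated. The rule may solve any number of auxiliary subproblems built from this information.

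The example consists of a regular arc and a sequence of thin strips. In each strip the method can advance only after $\alpha_k$ has passed a threshold. By monotonicity, $\alpha_k$ is then large enough for the linearized constraints to dictate the following steps. These lead to the regular arc and from there into the next strip. Smoothness requires a short transition zone in each strip, and we place it at random.

Let $\eta\in(0,1)$, give $\mathbb R^3$ the $\ell_1$ norm, and set

$$X:=[-1,1]^2,\qquad C:=\{0\}\times\mathbb R^2_-,\qquad f(u,v):=u.$$

Put $L:=10/(1-\beta)$ and $\omega_j:=L^{-3j}$ for $j\ge0$. For $j\ge1$ define

$$v_j:=\frac1{j+9},\qquad w_j:=\frac{\eta}{8j^2},\qquad b_j:=\sqrt{\tfrac14-v_{j+1}},\qquad c_j:=b_j^2+\tfrac14+L\omega_j,$$

and let $A_j:=(0,v_j)$ and $B_j:=(b_j,c_j)$. Note that $\frac13<b_j<\frac12$ and $0.4<c_j<0.52$. The constraint function is assembled from

$$\begin{aligned}G^0(u,v)&:=(v-u^2-\tfrac14,\ -1,\ -u),\\ G_j^-(u,v)&:=\omega_j\,(L^4(v-v_j),\ L^3-u-2u^2,\ -L^4u),\\ G_j^+(u,v)&:=L^2\omega_j\,(v-c_j,\ u-b_j,\ b_j-u).\end{aligned}$$

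Given a sequence $\xi=(\xi_j)$ in $[\frac14,\frac12]$, put $\sigma_j(u):=\sigma((u-\xi_j)/w_j)$ and

$$g:=\sigma(12v-3)\,G^0+\sum_{j\ge1}\psi\Big(\frac{v-v_j}{v_j^2}\Big)\big[(1-\sigma_j(u))\,G_j^-+\sigma_j(u)\,G_j^+\big].\tag{5.1}$$

Call the resulting problem $\mathcal P_\xi$.

The strips $|v-v_j|\le v_j^2/4$ are disjoint and lie in $0<v<0.11$. On bounded sets, the derivatives of order $p$ of the $j$th term in (5.1) are $O(j^{2p}\omega_j)$. Hence $g$ is $C^\infty$ and vanishes with all its derivatives on the line $v=0$. Moreover, $g=G^0$ for $v\ge\frac13$, and in particular near every $B_j$. Define

$$\begin{aligned}S_j&:=\{(u,v_j):0\le u<\xi_j\},\\ T_j&:=\{(u,v_j):\xi_j\le u\le\xi_j+w_j\},\\ V_j&:=\{(u,v):\xi_j+w_j<u\le1,\ |v-v_j|<v_j^2/8\}.\end{aligned}$$

Then $g=G_j^-$ near each point of $S_j$, and $g=G_j^+$ near each point of $V_j$. The segment $T_j$ is the transition zone. Observe that $\xi_j+w_j<\frac34$ and that

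$$\tfrac14\le\|x-B_j\|_1\le2\qquad\text{for } x\in V_j.\tag{5.2}$$

**Lemma 5.1.** *Consider an iteration on $\mathcal P_\xi$ with $\delta_k\ge\operatorname{diam}X$ and $\|H_k\|_2\le\frac1{12}$. Put $x^+:=x_k+s_k$ and $a:=\alpha_k\omega_j$.*

(1) *If $x_k\in V_j$ and $a\ge\frac34$, then $x^+=B_j$ and $r_k\ge\beta$.*

(2) *If $x_k=B_j$ and $a\ge\frac34$, then $x^+=A_{j+1}$ and $r_k\ge\beta$.*

(3) *Let $x_k=(u,v_j)\in S_j$ and $\alpha_k\omega_{j-1}\ge\frac34$, and assume that $a\ge\frac34$ if $u>0$. Then $x^+\in[0,1]\times\{v_j\}$, and $x^+=(1,v_j)$ if $u\ge\frac14$. If $s_k\ne0$, then $a\ge\frac34$, and either $x^+\in T_j$ or $r_k\ge1$.*

*Proof.* Since $\|s_k\|_2^2\le8$, the vector $d$ in (2.2) and the step satisfy

$$\tfrac34\le d_1\le\tfrac54,\qquad|d_2|\le\tfrac14,\qquad\tfrac12|s_k^TH_ks_k|\le\tfrac13.$$

The point $x^+$ minimizes $\langle d,z\rangle+\alpha_k\varphi_{x_k}(z)$ over $z=(z_1,z_2)\in X$. Because $f$ is linear, for $s_k\ne0$ we have

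$$(1-r_k)\,\mathrm{pred}_k=\alpha_k[\varphi(x^+)-\varphi_{x_k}(x^+)]-\tfrac12s_k^TH_ks_k.\tag{5.3}$$

(1) Here $\alpha_k\varphi_{x_k}(z)=aL^2\|z-B_j\|_1$ and $aL^2>\frac54$, so $x^+=B_j$. By (5.2) and $L>10$,

$$\mathrm{pred}_k\ge\tfrac14aL^2-1-\tfrac13\ge\tfrac15aL^2.$$

Since $\varphi(B_j)=L\omega_j$, the right side of (5.3) is at most $aL+\frac13\le2aL$. Thus $1-r_k\le10/L=1-\beta$.

(2) The linearization at $B_j$ of the first component of $G^0$ is $t:=z_2-2b_jz_1-v_{j+1}$. Up to a constant, the function minimized by $x^+$ is

$$(d_1+2b_jd_2)z_1+\alpha_k(-z_1)_++d_2t+\alpha_k|t|.$$

We have $\frac12\le d_1+2b_jd_2\le\frac32<\alpha_k$. The unique minimizer is therefore given by $z_1=t=0$, which is $A_{j+1}$. Also,

$$\mathrm{pred}_k\ge b_j+aL-\tfrac13\ge aL.$$

Since $\varphi(A_{j+1})=L^3\omega_{j+1}=\omega_j$, the right side of (5.3) is at most $a+\frac13\le2a$. Thus $1-r_k\le2/L<1-\beta$.

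(3) The second component of $G_j^-$ is concave, so its linearization is at least $(L^3-3)\omega_j>0$ on $X$. Up to a constant, the function minimized by $x^+$ is therefore

$$[d_1-a(1+4u)]z_1+aL^4(-z_1)_++d_2z_2+aL^4|z_2-v_j|.$$

As $aL^4=L\alpha_k\omega_{j-1}>\frac54$, every minimizer has $z_2=v_j$ and $z_1\ge0$. If $u\ge\frac14$, the coefficient in brackets is at most $\frac54-\frac32<0$, and so $z_1=1$. If $u=0$ and $s_k\ne0$, this coefficient must be nonpositive, which gives $a\ge d_1\ge\frac34$. Hence $a\ge\frac34$ whenever $s_k\ne0$.

Finally, let $s_k=(h,0)\ne0$ and $x^+\notin T_j$. If $x^+\in S_j$, the right side of (5.3) is at most $-2ah^2+h^2/24<0$. If $x^+\in V_j$, then by (5.2) it is at most $a(2L^2-L^3+3)+\frac13<0$. In both cases $r_k\ge1$. □

**Theorem 5.2.** *Let $\beta$, $\delta_0$, $\alpha_{-1}$, $M>0$, $\eta\in(0,1)$, and a norm on $\mathbb R^2$ be given. After a scaling that depends only on these data, the problems $\mathcal P_\xi$ have a common nonempty open set of starting points with the following property. Take any local rule whose runs are monotone and satisfy $\|H_k\|_2\le M$. Draw the $\xi_j$ uniformly from $[\frac14,\frac12]$, independently of one another and of the seed. Then, with probability at least $1-\eta$,*

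(1) *some cluster point of $\{x_k\}$ is nonstationary, and*

(2) *no cluster point of $\{x_k\}$ is a Kuhn–Tucker point or a local solution of $\mathcal P_\xi$.*

*In particular, for each such rule there is a fixed $\xi$ for which (1) and (2) hold with probability at least $1-\eta$, and with certainty if the rule is deterministic.*

*Proof.* By Remark (3) of §2 we may assume that $\delta_0\ge\operatorname{diam}X$, $M\le\frac1{12}$, and $\alpha_{-1}\ge L^3$. Take $x_0$ in

$$V:=\{(u,v):\tfrac34<u<1,\ |v-v_1|<v_1^2/8\}\subset V_1.$$

Until a trial point falls in some $T_j$, Lemma 5.1 and the monotonicity of $\{\alpha_k\}$ describe the run by induction. All nonzero steps have $r_k\ge\beta$, so the radius does not decrease. From $V_j$ the run moves to $B_j$ and then to $A_{j+1}$, with $\alpha_k\omega_j\ge\frac34$. It then either stays in $S_{j+1}$ or enters $V_{j+1}$. From the first time it leaves $A_{j+1}$, we have $\alpha_k\omega_{j+1}\ge\frac34$.

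For $j\ge2$, let $E_j$ be the event that the first trial point to fall in a transition zone falls in $T_j$. (This cannot happen for $j=1$.) Fix the seed and all $\xi_i$ with $i\ne j$. Outside the closed set

$$D_j:=\{(u,v):u\ge\tfrac14,\ |v-v_j|\le v_j^2/4\}$$

the data do not depend on $\xi_j$. Since the rule is local, the first trial point $\hat x=(\hat u,\hat v)$ in $D_j$, and whether there is one, do not depend on $\xi_j$ either.

The event $E_j$ requires that $\hat x\in T_j$. Indeed, suppose that no transition zone has been met up to and including $\hat x$. Then $\hat x\in V_j$ or $\hat x\in S_j$, and in the latter case the next point is $(1,v_j)\in V_j$ because $\hat u\ge\frac14$. Either way the run proceeds to $B_j$ and the later strips, and $E_j$ does not occur. Thus $E_j$ implies $\xi_j\in[\hat u-w_j,\hat u]$, which has probability at most $4w_j$. Since $\sum_j4w_j<\eta$, all transition zones are avoided with probability at least $1-\eta$.

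Consider a run that avoids them. If it remains forever in some $S_j$, then every cluster point has the form $(u,v_j)$ with $0\le u\le\xi_j$. At such a point $\varphi>0$, and increasing $u$ reduces the linearized violation. All cluster points are then nonfeasible and nonstationary, so (1) and (2) hold.

Otherwise the run visits every $B_j$, and $B:=(\frac12,\frac12)$ is a cluster point. It is interior to $X$, and $g(B)=(0,-1,-\frac12)$. The only active gradient is $(-1,1)$, which is not parallel to $\nabla f=(1,0)$. Hence $B$ is nonstationary and is not a local solution.

Every other cluster point has the form $(u,0)$ with $0\le u\le1$. There $g'=0$ and $-\nabla f\notin N((u,0)|X)$, so it is not a Kuhn–Tucker point. It is not a local solution because the segment $[-1,1]\times\{0\}$ is feasible. This proves (1) and (2). The final assertion follows from Fubini's theorem. □

*Remark.* Theorem 4.1 restricts the matrices but not the penalty parameters. Theorem 5.2 frees the matrices, within a bound fixed in advance, but requires monotonicity and locality. We do not know whether one example can dispense with both sets of restrictions.

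## 6. Application to $S\ell_1QP$

The method of [3, §6] uses the radius $\delta_k=t_k\rho_2$, where $0<\rho_1<\rho_2$ and $0<t_k\le1$. It computes a multiplier $y_k$ for the linear program

$$\min\{f'(x_k)s: s\in(X-x_k)\cap\rho_2\mathbb B,\ \varphi_{x_k}(x_k+s)\le\nu_k\},\tag{6.1}$$

where

$$\nu_k:=(1-\theta(x_k))\varphi(x_k)+\theta(x_k)\min\{\varphi_{x_k}(z):z\in X\cap(x_k+\rho_1\mathbb B)\}$$

and $\theta$ takes values in $(0,1]$. If $\alpha_{k-1}\ge\|y_k\|_0+\varepsilon$, the penalty parameter is kept. Otherwise,

$$\alpha_k:=\max\{\|y_k\|_0+\varepsilon,\ \alpha_{k-1}+4\varepsilon\}.\tag{6.2}$$

When its quadratic subproblems are posed on the whole space, this method produces monotone runs of the model algorithm with $\beta_0=0.05$, $\beta=0.8$, and $\bar\delta=\rho_2$.

**Corollary 6.1.** *For every admissible choice of its constants and of $\theta$, the method of [3, §6] with exact Hessians and global solutions of the full subproblems has a nonstationary cluster point on some $C^\infty$ problem. Thus the subsequence in [3, Cor. 5.4(1)] cannot be replaced by the whole sequence.*

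*Proof.* Apply Theorem 4.1. By [3, Props. 4.3 and 5.1], the predicted decrease is positive at every nonstationary iterate. Hence there are no null steps, and case (2) occurs. Leaving $z_i$ for odd $i$ requires $\alpha_kt_{i+1}>\frac32$, so $\alpha_k\to\infty$. □

**Proposition 6.2.** *There is a run of the method of [3, §6] on a $C^\infty$ problem that satisfies the hypotheses of Theorem 3.2 and has the following property. For some nonstationary point $B$, some $c>0$, and every neighborhood $U$ of $B$,*

$$\sum_{i<k,\ x_i\in U}\|x_{i+1}-x_i\|\ge c\log\alpha_k\qquad\text{for all large }k.$$

*Proof.* Use any $\mathcal P_\xi$ with $\beta=0.8$ and the $\ell_\infty$ norm on $\mathbb R^2$. Take $x_0\in V$, $H_k=0$, $\alpha_{-1}=L^3$, $\rho_1=2$, $\rho_2=4$, and $t_0=\frac12$. Take $\theta\equiv1$, which [3] permits because the sets and norms are polyhedral. Choose multipliers of least norm in (6.1).

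At a point of $V_j$, the program (6.1) leads to $B_j$, with multiplier $(0,0,1/(L^2\omega_j))$. At $B_j$ it leads to $A_{j+1}$, with multiplier $(0,0,1)$. At $A_j$ it leads to $(1,v_j)$, with multiplier $(0,1/\omega_j,0)$. In the last case the update ensures that $\alpha_k\omega_j>1$, and the proof of Lemma 5.1(3), with $d=(1,0)$, shows that $x_{k+1}=(1,v_j)$. The iterates are therefore

$$x_0,\ B_1,\ A_2,\ (1,v_2),\ B_2,\ A_3,\ (1,v_3),\ B_3,\ \dots,$$

and $\alpha_k\to\infty$. The subproblems are convex, so they are solved globally and (3.2) holds.

Whenever (6.2) is applied, $\alpha_k\le\|y_k\|_0+5\varepsilon$. Since $x_{3j-4}=A_j$ for $j\ge2$, it follows that $\alpha_k\le L^{k+4}+5\varepsilon$. On the other hand, $x_{3j-2}=B_j\to B$, and each step from $B_j$ has length greater than $\frac13$. The sum is thus at least $k/9-O(1)$, and we may take $c=1/(10\log L)$. □

## 7. Application to SQP

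In [3, §7], the subproblem (2.1) is replaced by one that minimizes the quadratic model of $f$ under relaxed linearized constraints. When $X=\mathbb R^n$ and the linearized constraints can be satisfied within $\rho_1\mathbb B$, it reads

$$\min\{f'(x_k)s+\tfrac12s^TH_ks:\ \|s\|\le t_k\rho_2,\ \varphi_{x_k}(x_k+s)\le(1-t_k)\varphi(x_k)\}.\tag{7.1}$$

Burke conjectures that (2.1) and (7.1) give the same steps near a solution at which linear independence, strict complementarity, and second-order sufficiency hold. The superlinear convergence of [3, Thm. 6.1] would then carry over. Both assertions fail, for an elementary reason.

**Proposition 7.1.** *Apply the method of [3, §7], with exact Hessians and any $t_0\in(0,1)$, to the problem of minimizing $x\in\mathbb R$ subject to $x=0$. The three conditions above hold at the solution. Nevertheless, if $-\rho_1\le x_0<0$, then*

$$x_k=(1-t_0)^kx_0\qquad\text{for all }k,$$

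*and the solutions of (2.1) and (7.1) differ for all large $k$.*

*Proof.* The constraint gradient is nonzero, there are no inequalities, and the critical cone is $\{0\}$. So the three conditions hold, and $H_k=0$.

Suppose that $-\rho_1\le x_k<0$ and $t_k=t_0$. The method requires $\theta(x_k)=1$. Thus (6.1) has the solution $|x_k|$ with multiplier $-1$, and $\alpha_k\ge1+\varepsilon$. The solution of (7.1) is $s_k=t_0|x_k|$. It coincides with the Cauchy step of [3], and so satisfies the decrease condition imposed there.

The model is exact, so $r_k=1$. Since $|s_k|<t_0\rho_2$, Steps 9–11 of [3, §6] give $t_{k+1}=t_0$ and $x_{k+1}=(1-t_0)x_k$. Once $|x_k|\le t_0\rho_2$, the solution of (2.1) is $|x_k|\ne s_k$. □

*Remark.* The parameter $t_k$ controls both the radius and the required reduction in infeasibility, but a step with $r_k>0.75$ enlarges it only if the step reaches the boundary. The trust region constraint is never active in this example. Hence the inactivity hypothesis of [3, Thm. 7.1] must be understood to include $t_k=1$. The proposition does not address variants that enlarge $t_k$ after interior steps.
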